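\documentclass[11pt,a4paper]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm}
\usepackage{mathptmx,amssymb}
\usepackage{enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Sym}{\mathbb S}
\newcommand{\E}{\mathbb E}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\cS}{\mathcal S}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cI}{\mathcal I}
\newcommand{\cG}{\mathcal G}
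\newcommand{\cB}{\mathfrak B}
\newcommand{\dbar}{\bar d}
\newcommand{\ee}{\mathrm e}

\title{The testing margin:\\ how many observations certify a first latent dimension?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A covariance matrix has positive structural dimension when no residual with at most $\dbar$ off-diagonal entries per row reproduces it. We ask how many Gaussian observations are needed to certify this for an arbitrary given matrix. The answer is of order $\Gamma^{-2}$, where the \emph{testing margin} $\Gamma$ is defined by an explicit separable convex programme over fractional $b$-matchings. No logarithm is lost, and the constants depend only on spectral bounds. The upper bound holds in every dimension $p$. The lower bound holds once $\Gamma^{-2}$ exceeds a multiple of $\min\{p,(\dbar\log p)^2\}$, and some such condition is necessary. The gradient of the programme supplies the test, and a local rounding of its minimiser supplies the least favourable residuals. For a weak pervasive factor, the sample size solves a scalar equation in the support slacks of the background. The Frobenius margin and the number of nearest explanations do not determine the sample size, even jointly.
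\end{abstract}

\section{Introduction}

Sparse residual dependence can imitate a common factor. \citet{Farne2026a} therefore defines structural dimension relative to a class of competing residuals, and measures the need for a first factor by the Frobenius distance $\Delta_1$ to that class. For residuals of bounded degree, that paper computes $\Delta_1$ by a maximum-weight $b$-matching and shows that order $\Delta_1^{-2}$ observations are locally necessary. It also conjectures a larger order for certain equal-magnitude spikes with many nearest explanations. \citet{Farne2026b} attains the floor for a spike with a single nearest explanation.

Other related work concerns worst cases or symmetric configurations. \citet{Carpentier2019} find minimax rates for testing the sparsity of a Gaussian mean, and \citet{Neykov2019} test the maximum degree of a graphical model under a minimum signal strength. Detection of a planted matching in a complete or complete bipartite host graph is studied by \citet{Addario2010}, \citet{WeeMao2025} and \citet{Addario2026}.

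We ask instead which functional of an \emph{individual} covariance matrix gives the sample size needed to reject all bounded-degree explanations. The matrix may have any rank, support and pattern of magnitudes. The instance-by-instance viewpoint is that of \citet{Valiant2017}, who fix the null distribution; here the alternative is fixed and the null is a union of exponentially many subspaces. To our knowledge this question has not been considered. Its answer is a power envelope: it bounds every procedure, and it is attained by a test that is valid on the whole null and designed for the given alternative.

\paragraph{Results and organisation.}
\begin{enumerate}[leftmargin=1.5em]
\item Section~\ref{sec:margin} introduces the testing margin and states the characterisation (Theorem~\ref{thm:main}).
\item Section~\ref{sec:test} builds a test from the optimality conditions of the programme (Proposition~\ref{prop:upper}).
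\item Section~\ref{sec:round} rounds a fractional $b$-matching with exact degree constraints and two-sided concentration (Lemmas~\ref{lem:round} and~\ref{lem:entropy}). Section~\ref{sec:floor} deduces the matching detection floor (Proposition~\ref{prop:lower}).
\item Section~\ref{sec:cons} compares the two margins (Corollary~\ref{cor:compare}), treats a pervasive factor over a general background (Theorem~\ref{thm:factor}), and evaluates regular graphs and stars (Proposition~\ref{prop:regular}). Section~\ref{sec:open} lists open problems.
\end{enumerate}

\paragraph{Notation.}
We write $\Sym^p$ for the symmetric $p\times p$ matrices, $\langle A,B\rangle=\tr(AB)$, and $\|\cdot\|_F$, $\|\cdot\|_2$ for the Frobenius and operator norms; $\tr(AB)^k$ is the trace of the $k$th power. For an edge $e=\{i,j\}$, $i\ne j$, put $Y_e=Y_{ij}$. The support of $Y$ is $\{e:Y_e\ne0\}$. Given an integer $\dbar\ge1$, $\cB_{\dbar}$ is the family of edge sets of maximum degree at most $\dbar$, $\cS_{\dbar}$ is the set of symmetric matrices with support in $\cB_{\dbar}$, and $\Delta_1(Y)=\min_{S\in\cS_{\dbar}}\|Y-S\|_F$. A spectral bound $M\ge1$ is fixed. The positive constants $c,C$, and those implicit in $\asymp$, depend at most on $M$ and may change between occurrences.

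\section{The testing margin}\label{sec:margin}

Let $P_\Sigma^{\otimes T}$ be the law of independent centred Gaussian vectors $z_1,\dots,z_T$ with covariance $\Sigma$. The hypothesis of structural dimension zero is
\[
\cN=\{S\in\cS_{\dbar}:\ (2M)^{-1}I\preceq S\preceq2MI\}.
\]
With the infimum taken over tests $\psi$ with values in $[0,1]$, define
\[
R_T(\Sigma)=\inf_\psi\Big\{\sup_{S\in\cN}\E_S\psi+\E_\Sigma(1-\psi)\Big\},\qquad
T^*(\Sigma)=\min\{T\ge1:R_T(\Sigma)\le\tfrac12\}.
\]

\begin{definition}\label{def:gamma}
Let $\cP_{\dbar}=\{x:\ 0\le x_e\le1,\ \sum_{e\ni i}x_e\le\dbar\text{ for all }i\}$ be the fractional $b$-matching polytope, and set
\[
f(\mu,x)=\bigg\{\frac{(1-x)(\ee^{\mu^2}-1)}{x+|\mu|}\bigg\}^2,\qquad
J(Y)=\min_{x\in\cP_{\dbar}}\sum_ef(Y_e,x_e),
\]
with $f(0,x)=0$. The \emph{testing margin} $\Gamma(Y)$ of $Y\notin\cS_{\dbar}$ is the solution $\gamma>0$ of $J(Y/\gamma)=1$. On $\cS_{\dbar}$ we put $\Gamma=0$.
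\end{definition}

The formula has the following motivation. A random residual that uses an edge with probability $x$ can reproduce a standardised entry $\mu$ on average, with variance $\mu^2(1-x)/x$. For small $\mu$, $f$ is comparable to the smaller of the square of this variance and the cost $\mu^2$ of omitting the entry. The exponential accounts for large entries, whose absence is visible even when it is rare.

\begin{lemma}\label{lem:basic}
The function $f$ is continuous, and is convex and nonincreasing in $x$. For $Y\notin\cS_{\dbar}$, $\Gamma(Y)$ is well defined, and $\Gamma(Y)/\gamma$ lies between $1$ and $J(Y/\gamma)^{1/2}$ for every $\gamma>0$.
\end{lemma}

\begin{proof}
Continuity at $\mu=0$ follows from $f\le(\ee^{\mu^2}-1)^2/\mu^2$. The ratio $(1-x)/(x+|\mu|)=(1+|\mu|)/(x+|\mu|)-1$ is nonnegative, convex and decreasing, hence so is its square. For $s\ge1$ we have $\ee^{s^2\mu^2}-1\ge s^2(\ee^{\mu^2}-1)$ and $x+s|\mu|\le s(x+|\mu|)$, so $J(sY)\ge s^2J(Y)$. Since $J$ is continuous and vanishes exactly on $\cS_{\dbar}$, the remaining claims follow.
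\end{proof}

Thus $\Gamma$ can be computed by bisection, each step being a convex programme with linear constraints.

\begin{theorem}[sample size of a given covariance]\label{thm:main}
Let $\Sigma\notin\cS_{\dbar}$ satisfy $M^{-1}I\preceq\Sigma\preceq MI$. Let $N$ be the number of edges in its support, and put $T_0=\min\{\sqrt N,(\dbar\log p)^2\}\le p$.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item For every $T\ge2$, $R_T(\Sigma)\le C/\{T\,\Gamma(\Sigma)^2\}$.
\item If $\Gamma(\Sigma)^{-2}\ge CT_0$, then $R_T(\Sigma)\ge1-C\sqrt T\,\Gamma(\Sigma)$ for every $T\ge1$.
\end{enumerate}
Consequently $T^*(\Sigma)\asymp\Gamma(\Sigma)^{-2}$ under the condition in (ii), and in all cases
\[
T^*(\Sigma)+T_0\asymp\Gamma(\Sigma)^{-2}+T_0 .
\]
\end{theorem}

\begin{proof}
Parts (i) and (ii) are Propositions~\ref{prop:upper} and~\ref{prop:lower}. They give $T^*\le C(1+\Gamma^{-2})$ always, and $T^*\ge c\Gamma^{-2}$ unless $\Gamma^{-2}<CT_0$. Finally $T_0\ge1$, since $p\ge3$.
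\end{proof}

In Sections~\ref{sec:test} and~\ref{sec:floor} we fix such a $\Sigma$ and write $\gamma=\Gamma(\Sigma)$ and $\mu_e=|\Sigma_e|/\gamma$. Edges range over the support of $\Sigma$. We fix a minimiser $x$ for $J(\Sigma/\gamma)$ that vanishes off this support and put $f_e=f(\mu_e,x_e)$, so that $\sum_ef_e=1$.

\section{A test from the optimality conditions}\label{sec:test}

Reading a test off the solution of a convex programme is the approach of \citet{Goldenshluger2015} for convex hypotheses. Here the programme concerns inclusion probabilities of edges. Put
\[
g_e=-\frac{\partial f}{\partial x}(\mu_e,x_e)=\frac{2\sqrt{f_e}\,(\ee^{\mu_e^2}-1)(1+\mu_e)}{(x_e+\mu_e)^2},\qquad
u_e=\frac{x_e+\mu_e}{1+\mu_e},\qquad Q_0=\sum_eg_e(1-x_e).
\]
Call $e$ \emph{weak} if $\mu_e\le1$ and \emph{strong} otherwise.

\begin{lemma}\label{lem:dual}
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item $\sum_{e\notin E}g_e\ge Q_0$ for all $E\in\cB_{\dbar}$, while $\sum_eg_e(1-u_e)^2\le Q_0-2$.
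\item Weak edges satisfy $g_e\le8\sqrt{f_e}$ and $g_eu_e^2/\mu_e^2\le4\sqrt{f_e}$. Strong edges satisfy $g_e\le4\sqrt{f_e}\,\ee^{\mu_e^2}$.
\item $g_e\le16$ for every edge.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The indicator of $E$ is feasible, so optimality of $x$ gives $\sum_eg_e(x_e-1\{e\in E\})\ge0$. This is the first claim. The second follows from $1-u_e\le1-x_e$ and the identity $g_e(1-x_e)u_e=2f_e$.

(ii) Use $\ee^{\mu^2}-1\le2\mu^2$ for $\mu\le1$, and $1+\mu\le2\mu^2$ for $\mu>1$.

(iii) An edge with $g_e>8$ is strong, so $u_e>1/2$ and $0<1-x_e=2f_e/(g_eu_e)\le f_e/2$. Hence the sum of $1-x_e$ over such edges is at most $1/2$. Suppose $g_e>16$, so that $0<x_e<1$. If the degree constraint is tight at an endpoint $i$ of $e$, the sum of $1-x_{e'}$ over $e'\ni i$ with $x_{e'}>0$ is a positive integer. One of these edges therefore has $g_{e'}\le8$. Raise $x_e$ slightly, and lower one such $x_{e'}$ by the same amount at each tight endpoint. This is feasible and decreases the objective, a contradiction.
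\end{proof}

Let $n=\lfloor T/2\rfloor$, $K=n\gamma^2$, $\widehat\Sigma=n^{-1}\sum_{t\le n}z_tz_t^\top$ and $r_e=\widehat\Sigma_e/\Sigma_e$. With $\phi(r)=\max\{1-2r,0\}^2$ and $m_e=\E_\Sigma\phi(r_e)$, define
\[
\xi_e=1-u_er_e\quad(e\text{ weak}),\qquad \xi_e=2\{\phi(r_e)-m_e\}\quad(e\text{ strong}).
\]

\begin{lemma}\label{lem:cov}
There is $K_0=K_0(M)\ge1$ such that the following holds when $K\ge K_0$. Strong edges satisfy $m_e\le\frac14\ee^{-\mu_e^2}$. For $0\prec S\preceq2MI$ and $\theta_e=\E_S\xi_e$, we have $\operatorname{Cov}_S(\xi)\preceq\operatorname{diag}(v_e)$, where
\[
v_e=\frac CK\,\frac{u_e^2}{\mu_e^2}\quad(e\text{ weak}),\qquad
v_e=\frac CK\big(|\theta_e|+\ee^{-\mu_e^2}\big)\quad(e\text{ strong}).
\]
\end{lemma}

\begin{proof}
On a strong edge $n\Sigma_e^2=K\mu_e^2\ge1$, so $\E_S(r_e-\E_Sr_e)^4\le C$. Also $\phi(r)\le4(r-1)^21\{r<1/2\}$ and $|\Sigma_e|\le M$. The Cauchy--Schwarz and Bernstein inequalities give $m_e\le C\exp(-cK\mu_e^2)$, which proves the first claim.

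At the price of a factor $2$ we may treat the two kinds of edges separately. For weak edges use $\Var_S(\sum_ey_e\widehat\Sigma_e)\le\|S\|_2^2\sum_ey_e^2/n$.

Now let $\Phi=\sum_{e\text{ strong}}y_e\xi_e$. Its gradient in $z_t$ is $Dz_t/n$, where the symmetric matrix $D$ has entries $2y_e\phi'(r_e)/\Sigma_e$ on strong edges and zeros elsewhere. Let $\Lambda_i$ be the operator norm of the principal submatrix of $\widehat\Sigma$ on the strong neighbours of $i$. Since $\phi'^2=16\phi$, the Gaussian Poincar\'e inequality yields
\[
\Var_S\Phi\le\frac{2M}n\E_S\tr(D\widehat\Sigma D)\le\frac CK\sum_{e\text{ strong}}y_e^2\sum_{i\in e}\E_S\{\Lambda_i\phi(r_e)\}.
\]
For $K\ge4M^2$ we have $\sum_{e\ni i}\mu_e^2\le M^2/\gamma^2\le n/4$. Thus $i$ has at most $n$ strong neighbours, and $\ee^{-n/4}\le\ee^{-\mu_e^2}$. An $n\times n$ standard Gaussian matrix has norm above $(2+t)\sqrt n$ with probability at most $\ee^{-nt^2/2}$ \citep{Davidson2001}. Integration gives $\E_S\max\{\Lambda_i-18M,0\}^2\le C\ee^{-n/2}$.

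Finally, $\sqrt\phi$ is $2$-Lipschitz and $\phi(\E_Sr_e)\le\E_S\phi(r_e)$, so $\{\E_S\phi(r_e)^2\}^{1/2}\le C\{1+\E_S\phi(r_e)\}$. By Cauchy--Schwarz,
\[
\E_S\{\Lambda_i\phi(r_e)\}\le C\{\E_S\phi(r_e)+\ee^{-n/4}\}\le C\big(|\theta_e|+\ee^{-\mu_e^2}\big).\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:upper}
For $T\ge2$, $R_T(\Sigma)\le C/(T\gamma^2)$.
\end{proposition}

\begin{proof}
Since $T\le3n$ and $R_T\le1$, we may assume $K\ge K_0$. Compute $\xi'$ in the same way as $\xi$ from the next $n$ observations, and reject $\cN$ when
\[
\widehat Q=\sum_eg_e\xi_e\xi'_e\le Q_0-1 .
\]
The mean of $\widehat Q$ is $\sum_eg_e\theta_e^2$. Under $\Sigma$, $\theta_e=1-u_e\in[0,1]$ on weak edges and $\theta_e=0$ on strong ones. The mean is then at most $Q_0-2$ by Lemma~\ref{lem:dual}(i). In this case put $X=0$.

Under $S\in\cN$ with support $E$, put
\[
X=\sum_{e\in E\text{ weak}}g_e\theta_e^2+\frac12\sum_{e\text{ strong}}g_e\theta_e^2 .
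\]
A weak edge outside $E$ has $\theta_e=1$. A strong edge outside $E$ has $\theta_e\ge2\{\phi(0)-m_e\}\ge3/2$ by Jensen's inequality. Hence $\E_S\widehat Q-X\ge\sum_{e\notin E}g_e\ge Q_0$. In both cases the mean is on the correct side of the threshold, at distance at least $1+X$.

By independence of $\xi,\xi'$ and Lemma~\ref{lem:cov},
\[
\Var\widehat Q\le\sum_e\big\{2g_e\theta_e^2\,(g_ev_e)+(g_ev_e)^2\big\}.
\]
By Lemma~\ref{lem:dual}(ii), a weak edge has $g_ev_e\le C\sqrt{f_e}/K$ and contributes at most $CK^{-1}(f_e+g_e\theta_e^21\{|\theta_e|>1\})$. By parts (ii) and (iii), a strong edge has $g_ev_e\le CK^{-1}\{(g_e\theta_e^2)^{1/2}+\sqrt{f_e}\}$ and contributes at most $CK^{-1}\{f_e+g_e\theta_e^2(1+\sqrt X)\}$. Thus $\Var\widehat Q\le C(1+X)^2/K$. Chebyshev's inequality bounds each error probability by $C/K$.
\end{proof}

\section{\texorpdfstring{Local rounding of a fractional $b$-matching}{Local rounding of a fractional b-matching}}\label{sec:round}

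The floor requires a random set in $\cB_{\dbar}$ whose edges behave almost independently. Rounding with concentration is available when all marginals may be shrunk by a constant factor \citep{Bansal2019}. That is too coarse here, because a very small \emph{deletion} probability must also stay very small. We use the propose-and-discard idea of contention resolution \citep{Chekuri2014}, and add a rule that deletes an edge only when its place is requested.

\subsection{The construction}

In this section $x$ is any point of $\cP_{\dbar}$, and edges with $x_e=0$ are ignored. An edge is \emph{heavy}, with mass $q_e=1-x_e$, if $x_e\ge15/16$. Otherwise it is \emph{light}, with mass $q_e=x_e$. At vertex $i$, let $n_i$ be the number of heavy edges, and let $\alpha_i$ and $\beta_i$ be the total light and heavy masses. The degree constraint reads $\alpha_i\le\dbar-n_i+\beta_i$. We give $i$ some disjoint \emph{groups} of its heavy edges and $s_i$ \emph{slots}, according to three exhaustive cases.
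\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item If $\beta_i\ge1/4$, greedily form \emph{permanent} groups with masses in $[1/4,5/16)$ until less than $1/4$ remains. Their number $k_i\ge1$ satisfies $\beta_i<5k_i/16+1/4\le k_i$. Put $s_i=\dbar-n_i+k_i>\alpha_i$.
\item If $\beta_i<1/4$ and $n_i<\dbar$, form no group and put $s_i=\dbar-n_i$.
\item If $\beta_i<1/4$ and $n_i=\dbar$, then $\alpha_i\le\beta_i$. Put $s_i=1$. If $\beta_i>0$, all heavy edges at $i$ form one \emph{reserve} group.
\end{enumerate}
In each case $s_i\ge1$ and $\alpha_i\le2s_i$. Assign the light edges at $i$ successively to a slot of least current mass. Every slot then has mass at most $3$.

Independently, each light edge is \emph{proposed} with probability $q_e/12$, and each group \emph{selects} one of its edges with probability proportional to mass. A permanent group is always \emph{active}. The reserve group at $i$ is active when some light edge at $i$ is proposed. A light edge \emph{flips} if it is the only proposed edge in each of its two slots. A heavy edge flips if an active group selects it. Let $F_e$ be the indicator that $e$ flips, and put
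\[
\pi_e=\E F_e,\qquad H_e=F_e+\pi_e .
\]

\begin{lemma}\label{lem:round}
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item The flipped light edges and the unflipped heavy edges form a set in $\cB_{\dbar}$. Moreover $\sum_{e\ni i}H_e\le6\dbar$ for all $i$.
\item Every edge has $\pi_e\le8q_e$, and every light edge has $\pi_e\ge q_e/24$.
\item For $\lambda_e\ge0$, $\ \log\E\exp(\sum_e\lambda_eH_e)\le11\sum_eq_e(\ee^{3\lambda_e}-1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) At most $s_i$ light edges flip at $i$. In case (a) at least $k_i$ heavy edges flip there, and in case (c) a light flip forces a heavy flip. So the degree is at most $\dbar$. Since $n_i\le16\dbar/15$, at most $3\dbar$ edges flip at $i$, and the same bound holds in expectation.

(ii) A proposed light edge meets another proposal with probability at most $6/12$. A heavy edge is selected by a given permanent group with probability at most $4q_e$. It is selected by an active reserve group at $i$ with probability at most $(\alpha_i/12)(q_e/\beta_i)\le q_e$.

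(iii) Bound each light $F_e$ by its proposal indicator $\omega_e$, and each heavy $F_e$ by the number of active groups selecting it. Integrate first over the selections. A permanent group gives a factor at most $\exp\{4\sum q_e(\ee^{\lambda_e}-1)\}$, the sum running over the group. If $i$ has a reserve group, let $y_i=\sum q_e\ee^{\lambda_e}/\beta_i\ge1$, summed over that group; otherwise let $y_i=1$. The remaining factor is at most $\prod_{e=\{i,j\}\text{ light}}(\ee^{\lambda_e}y_iy_j)^{\omega_e}$. By the inequality of arithmetic and geometric means, the logarithm of its expectation is at most
\[
\frac1{36}\sum_{e\text{ light}}q_e(\ee^{3\lambda_e}-1)+\frac1{36}\sum_i\alpha_i(y_i^3-1).
\]
For a reserve group, $\alpha_i\le\beta_i$ and Jensen's inequality give $\alpha_i(y_i^3-1)\le\sum_{e\ni i\text{ heavy}}q_e(\ee^{3\lambda_e}-1)$. Each heavy edge lies in at most two groups, so $\log\E\exp(\sum\lambda_eF_e)\le8\sum q_e(\ee^{3\lambda_e}-1)$. It remains to add $\lambda_e\pi_e\le3q_e(\ee^{3\lambda_e}-1)$.
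\end{proof}

\subsection{Concentration}

The next lemma applies the entropy method \citep{BobkovGotze1999,Boucheron2013}. Its useful feature is that only flipped edges enter the variance term.

\begin{lemma}\label{lem:entropy}
Let $F$ be the flip vector, or the concatenation of two independent copies of it. Let $G$ be a polynomial. Suppose that $|\partial_eG(y)|\le w_e(F)\le1$ whenever $0\le y\le F$ coordinatewise. With $W=\sum_eF_ew_e(F)^2$ and $C_0=20\ee^5$,
\[
\log\E\ee^{G(F)}\le\E G(F)+\log\E\ee^{C_0W}.
\]
\end{lemma}

\begin{proof}
Let $F^k$ be obtained by resampling the $k$th of the independent proposals and selections. We use two properties.

First, $F$ and $F^k$ differ in at most five coordinates. A selection affects at most two edges. A proposal affects its own edge, at most one other edge in each of its slots, and at most one heavy edge at each endpoint.

Second, conditionally on a realisation with $F_e=1$, we have $\sum_kP(F^k_e=0)\le2$. A light flip is undone only by resampling its own proposal or by a new proposal in its slots, which gives at most $1+6/12$. For a heavy flip, fix an active group selecting it. The flip can be undone only by resampling that selection or, for a reserve group, the sole proposal that activates it.

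Write $G=G(F)$ and $G^k=G(F^k)$. Passing through the coordinatewise minimum of $F$ and $F^k$ gives $|G-G^k|\le5$ and
\[
(G-G^k)^2\le5\sum_{e:F_e>F_e^k}w_e(F)^2+5\sum_{e:F^k_e>F_e}w_e(F^k)^2 .
\]
Let $\Ent(Z)=\E Z\log Z-\E Z\log\E Z$ and $0<s\le1$. Tensorisation of entropy and Jensen's inequality give the first bound below. Exchangeability of $F,F^k$ and the two properties give the second:
\[
\Ent(\ee^{sG})\le\frac s2\sum_k\E\big\{(\ee^{sG}-\ee^{sG^k})(G-G^k)\big\}\le\frac{s^2}2\,\E(\ee^{sG}C_0W).
\]
With $\Lambda=\log\E\ee^{C_0W}$, the variational formula for entropy gives $\E(\ee^{sG}C_0W)\le\Ent(\ee^{sG})+\Lambda\E\ee^{sG}$. Therefore $\Ent(\ee^{sG})\le s^2\Lambda\E\ee^{sG}$. This says that $s^{-1}\log\E\ee^{sG}$ has derivative at most $\Lambda$. Integrate over $(0,1]$.
\end{proof}

\section{A matching detection floor}\label{sec:floor}

\subsection{The random residual}

Return to the minimiser $x$ of Section~\ref{sec:margin}. Call $e$ \emph{dropped} if $x_e<\min\{\mu_e,15/16\}$. Apply Section~\ref{sec:round} to the restriction of $x$ to the other edges, which we call \emph{retained}. Let $S$ have the diagonal of $\Sigma$, the entries
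\[
S_e=\Sigma_e\frac{F_e}{\pi_e}\quad(e\text{ light}),\qquad
S_e=\Sigma_e\frac{1-F_e}{1-\pi_e}\quad(e\text{ heavy}),
\]
and zeros elsewhere. Then $S\in\cS_{\dbar}$. On retained edges $S_e-\Sigma_e=\gamma a_e(F_e-\pi_e)$, with $|a_e|\le24\mu_e/x_e\le24$ if $e$ is light and $|a_e|\le2\mu_e$ if $e$ is heavy.

Put $b_e=\ee^{a_e^2/8}-1$. A dropped edge has $\mu_e\le32\sqrt{f_e}$. A light edge has $q_eb_e\le C\mu_e^2/x_e\le C\sqrt{f_e}$. A heavy edge has $q_eb_e\le\sqrt{f_e}$, because $\ee^{\mu^2/2}+1\ge1+\mu$. Hence
\begin{equation}\label{eq:budget}
\sum_{e\text{ dropped}}\mu_e^2\le C,\qquad \sum_{e\text{ retained}}q_e^2b_e^2\le C .
\end{equation}
Since $a_e^2\pi_e\le64q_eb_e$, Cauchy--Schwarz gives
\begin{equation}\label{eq:frob}
\E\|S-\Sigma\|_F^2\le C\gamma^2\sqrt N .
\end{equation}
The spectral bounds on $\Sigma$ have not been used, and these constants are absolute.

Fix a set $\cI$ of retained edges. Let $A\in\Sym^p$ have entries $a_e(F_e-\pi_e)$ on $\cI$ and zeros elsewhere. Primes denote an independent copy. Define
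\[
U=\tfrac12\langle A,A'\rangle=\sum_{e\in\cI}a_e^2(F_e-\pi_e)(F'_e-\pi_e),\qquad
U^+=\sum_{e\in\cI}\min\{a_e^2,a_e^4\}H_eH'_e .
\]

\begin{lemma}\label{lem:overlap}
There are absolute constants with $\E\ee^{cU^+}\le C$ and $\E\ee^{c|U|}\le C$.
\end{lemma}

\begin{proof}
Let $\tilde b_e=\exp(\min\{a_e^2,a_e^4\}/8)-1$. Considering $|a_e|\le1$ and $|a_e|>1$ separately shows that $\tilde b_e\le\min\{b_e,10b_e^2\}$. Apply Lemma~\ref{lem:round}(iii) conditionally on $F'$, using $H_e'\le2$ and convexity. Then apply it again, noting that $q_e\tilde b_e\le C$ by \eqref{eq:budget}:
\[
\E\ee^{U^+/48}\le\E\exp\Big(\frac{11}2\sum_eq_e\tilde b_eH'_e\Big)\le\exp\Big(C\sum_eq_e^2\tilde b_e\Big)\le C .
\]
Let $U_1$ be the part of $U$ with $|a_e|\le1$, so that $|U-U_1|\le U^+$. Given $F'$, the function $\pm cU_1$ is affine in $F$ and centred. For $c\le1$, Lemma~\ref{lem:entropy} applies to it with $W\le c^2U^+$. Thus $\E\ee^{\pm cU_1}\le\E\ee^{U^+/48}$ when $C_0c^2\le1/48$. Cauchy--Schwarz combines the two parts.
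\end{proof}

\subsection{Higher traces}

The second moment of a covariance likelihood ratio involves every $\tr(AA')^k$, and not only $U$. The following comparison controls their means. For rank-one spikes, a related comparison of the Wishart and Wigner series is used by \citet{Bandeira2020}.

\begin{lemma}\label{lem:trace}
Let $B,B'$ be independent copies of a bounded random symmetric matrix, and let $k=k_1+\dots+k_r$ with integers $k_j\ge1$. Then $|\E\prod_j\tr(BB')^{k_j}|\le\E\langle B,B'\rangle^k$.
\end{lemma}

\begin{proof}
On expanding the traces, each of the $2k$ indices occurs once among the factors $B$ and once among the factors $B'$. The expectation is therefore the inner product of the tensor $\E B^{\otimes k}$ with a copy of itself whose indices are permuted. Its modulus is at most $\|\E B^{\otimes k}\|^2=\E\langle B,B'\rangle^k$.
\end{proof}

\begin{lemma}\label{lem:higher}
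Suppose $a_e^2\le\ell$ on $\cI$, where $\ell\ge\log p$. Put $\rho=6\dbar$, $\eta=(\gamma\ell\rho)^2$ and $Z_k=\gamma^{2k-2}\tr(AA')^k$. For each $L\ge1$ there is $\eta_0(L)>0$ such that $\eta\le\eta_0(L)$ implies
\[
\E\exp(L^k|Z_k|)\le2\ee^2\qquad\text{for all }k\ge2 .
\]
\end{lemma}

\begin{proof}
For $m=0,1,2$, let $\mathsf H_m\in\Sym^p$ have entries $|a_e|^mH_e$ on $\cI$ and zeros elsewhere. Put
\[
\mathsf K_m=\mathsf H'_m(\mathsf H_m\mathsf H'_m)^{k-1},\qquad
V=(\gamma^2\rho)^{2k-2}\tr(\mathsf H_2\mathsf H'_2)^k .
\]
The matrix $\mathsf H_0$ has entries at most $2$ and row sums at most $\rho$. Expanding in walks, and using Cauchy--Schwarz for the second inequality, we get
\begin{equation}\label{eq:walk}
|a_e|^m(\mathsf K_m)_e\le2\rho^{2k-2}\ell^{mk},\qquad
(\mathsf K_1)_e^2\le2\rho^{2k-2}(\mathsf K_2)_e\qquad(e\in\cI).
\end{equation}

\emph{Means.} We claim that
\begin{equation}\label{eq:means}
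|\E Z_k|\le C^k\eta^{k-1},\qquad \E V\le C^k\eta^{2k-2}.
\end{equation}
Since $\langle\mathsf H_2,\mathsf H_2'\rangle\le2\ell U^+$, Lemmas~\ref{lem:overlap} and~\ref{lem:trace} give $|\E Z_k|\le C^k\gamma^{2k-2}k!$ and $\E V\le C^k(\gamma^2\rho)^{2k-2}\ell^kk!$. If $k\le\ell$, then $k!\le\ell^{k-1}$ and \eqref{eq:means} follows. If $k>\ell$, use instead the row-sum bounds $|Z_k|\le p\rho^2\eta^{k-1}$ and $V\le p\rho^2\eta^{2k-2}$, together with $p\rho^2\le36p^3\le36\ee^{3k}$.

\emph{Derivatives.} Regard $Z_k$ and $V$ as polynomials in $(F,F')$. At any point between $0$ and $(F,F')$, the derivative of $Z_k$ in the coordinate $F_e$ has modulus at most
\[
w_e=2k\gamma^{2k-2}|a_e|(\mathsf K_1)_e\le4k\eta^{k-1}.
\]
By \eqref{eq:walk}, $\sum_eF_ew_e^2\le4k^2V$. The same holds for the coordinates $F'_e$. The polynomial $V$ has nonnegative coefficients and degree at most $2k$. Its partial derivatives are thus nondecreasing, and $\sum_e(F_e\,\partial V/\partial F_e+F'_e\,\partial V/\partial F'_e)\le2kV$. By \eqref{eq:walk}, each is at most $4k\eta^{2k-2}$.

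\emph{Exponential moments.} Let $\beta=8C_0k^2L^{2k}$. By \eqref{eq:means}, $\eta_0(L)$ can be chosen so that, simultaneously for all $k\ge2$,
\[
4kL^k\eta^{k-1}\le1,\qquad 8C_0k^2\beta\eta^{2k-2}\le\tfrac12,\qquad L^k|\E Z_k|\le1,\qquad \beta\,\E V\le\tfrac12 .
\]
Lemma~\ref{lem:entropy} applies to $G=\beta V$ with $C_0W\le\beta V/2$. By Jensen's inequality, $\log\E\ee^{\beta V}\le\frac12+\frac12\log\E\ee^{\beta V}$, so $\log\E\ee^{\beta V}\le1$. The lemma also applies to $G=\pm L^kZ_k$, with $C_0W\le\beta V$. It gives $\log\E\exp(\pm L^kZ_k)\le2$.
\end{proof}

\subsection{The likelihood ratio}

\begin{proposition}\label{prop:lower}
There is $C_1=C_1(M)$ such that $\gamma^{-2}\ge C_1T_0$ implies $R_T(\Sigma)\ge1-C\sqrt T\gamma$ for all $T\ge1$.
\end{proposition}

\begin{proof}
We choose $\cI$ and an event $\cG$ of probability at least $1/2$.

\emph{Case 1: $T_0=\sqrt N$.} Let $\cI$ contain all retained edges, and let $\cG=\{\gamma\|A\|_F\le1/(4M)\}$. For large $C_1$, \eqref{eq:frob} and Markov's inequality give $P(\cG)\ge1/2$.

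\emph{Case 2: $T_0=(\dbar\log p)^2$.} Let $\ell=C_2\log p$, let $\cI$ contain the retained edges with $a_e^2\le\ell$, and let $\cG$ be the event that no other retained edge flips. By \eqref{eq:budget} each of those has $\pi_e\le C/(\ee^{\ell/8}-1)$, so $P(\cG)\ge1/2$ for a large absolute $C_2$. They also satisfy $\sum a_e^2\pi_e^2\le C\sum q_e^2b_e^2\le C$. Moreover $\|A\|_2\le6\dbar\sqrt\ell$.

In both cases $S=\Sigma_0+\gamma A$ on $\cG$, where $\Sigma_0$ is deterministic. For large $C_1$,
\[
\|\Sigma_0-\Sigma\|_F\le C\gamma\le\frac1{4M},\qquad \gamma\|A\|_2\le\frac1{4M}\quad\text{on }\cG .
\]
Hence $S\in\cN$ on $\cG$. Let $\E_\cG$ denote expectation with each copy conditioned on $\cG$, and let $\bar P=\E_\cG P_S^{\otimes T}$. Then $R_T(\Sigma)\ge1-\mathrm{TV}(\bar P,P_\Sigma^{\otimes T})$. By Pinsker's inequality, as in \citet[Proposition~5.5]{Farne2026a},
\[
\mathrm{TV}(P_{\Sigma_0}^{\otimes T},P_\Sigma^{\otimes T})\le M\sqrt{T/2}\,\|\Sigma_0-\Sigma\|_F\le C\sqrt T\gamma .
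\]
It remains to compare $\bar P$ with $P_{\Sigma_0}^{\otimes T}$.

Put $B=2M\gamma A$, so that $\|B\|_2\le1/2$ on $\cG$. Divide each observation by $\sqrt{2M}$ and add independent Gaussian noise with covariance $\Sigma_0-(2M)^{-1}I\succeq0$. This maps $P_{I+B}$ to $P_S$ and $P_I$ to $P_{\Sigma_0}$. Thus $\mathrm{TV}(\bar P,P_{\Sigma_0}^{\otimes T})^2$ is at most the divergence $\chi^2$ of $\E_\cG P_{I+B}^{\otimes T}$ from $P_I^{\otimes T}$. The standard Gaussian integral gives
\[
1+\chi^2=\E_\cG\det(I-BB')^{-T/2}=\E_\cG\exp\Big\{\frac T2\sum_{k\ge1}\frac{\tr(BB')^k}k\Big\}.
\]
We show that this is at most $\E_\cG\exp(T\gamma^2Z)$ for some $Z\ge0$ with $\E\ee^{cZ}\le C$.

In Case 1, $|\tr(BB')^k|\le4^{-k}$. The exponential is an absolutely convergent series in these traces with nonnegative coefficients. Applying Lemma~\ref{lem:trace} to each monomial, under the conditional law, gives
\[
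1+\chi^2\le\E_\cG(1-\langle B,B'\rangle)^{-T/2}\le\E_\cG\exp(T|\langle B,B'\rangle|).
\]
Take $Z=8M^2|U|$ and use Lemma~\ref{lem:overlap}.

In Case 2, take $Z=\sum_{k\ge1}2^{-k}L^k|Z_k|$ with $L=8M^2$ and $Z_1=2U$. For large $C_1$ we have $\eta\le\eta_0(L)$. By convexity and Lemmas~\ref{lem:overlap} and~\ref{lem:higher}, $\E\ee^{cZ}\le\sum_k2^{-k}\E\exp(cL^k|Z_k|)\le C$.

Conditioning the two copies costs a factor at most $4$. For $T\gamma^2\le c$, Jensen's inequality now gives $1+\chi^2\le(4C)^{T\gamma^2/c}$, and hence $\chi^2\le CT\gamma^2$. For $T\gamma^2>c$ the proposition is trivial after enlarging $C$.
\end{proof}

\section{Margins, support slack and branching}\label{sec:cons}

\subsection{Comparison with the Frobenius margin}

\begin{corollary}\label{cor:compare}
If the support of $Y\in\Sym^p$ has $N\ge1$ edges, then $cN^{-1/4}\Delta_1(Y)\le\Gamma(Y)\le\Delta_1(Y)$.
\end{corollary}

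\begin{proof}
Assume $Y\notin\cS_{\dbar}$. The first inequality follows from \eqref{eq:frob}, because $S\in\cS_{\dbar}$. For the second, let $x$ be the indicator of the support $E$ of a nearest point, and let $\mu_e=|Y_e|/\Delta_1(Y)$. Then $\sum_{e\notin E}\mu_e^2=1/2$, and $f(\mu,0)\le2\mu^2$ for $\mu^2\le1/2$. Hence $J(Y/\Delta_1(Y))\le1$.
\end{proof}

In the range of Theorem~\ref{thm:main}(ii), the order of the sample size therefore lies between $\Delta_1^{-2}$ and $p\Delta_1^{-2}$. Example~\ref{ex:branch} attains both ends. Certification through the Frobenius error of the sample covariance \citep[Remark~5.7]{Farne2026a} needs order $p^2\Delta_1^{-2}$ observations. It thus exceeds the envelope by a factor of order at least $p$ at every such matrix.

\subsection{A weak factor over a sparse background}

Let $S_0\in\cS_{\dbar}$ have support $E_0$ and support slacks $c_i=\dbar-\deg_{E_0}(i)$. Define $J_0(h)$ and $\Gamma_0(h)$ as in Definition~\ref{def:gamma}, using only the edges outside $E_0$ and the constraints $\sum_{e\ni i}x_e\le c_i$. Put $\Gamma_0(h)=0$ if $J_0(h)=0$. The proof of Lemma~\ref{lem:basic} applies unchanged. The quantity $\Gamma_0$ is the statistical counterpart of the structural angle.

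\begin{proposition}\label{prop:local}
As $t\downarrow0$, $\Gamma(S_0+th)/t\to\Gamma_0(h)$. If $\Gamma_0(h)>0$ and $M^{-1}I\prec S_0\prec MI$, then $T^*(S_0+th)\asymp\{t\,\Gamma_0(h)\}^{-2}$ for all sufficiently small $t>0$.
\end{proposition}

\begin{proof}
Fix $\gamma>0$. Taking $x_e=1$ on $E_0$ shows that $J((S_0+th)/(t\gamma))\le J_0(h/\gamma)$. The scaled entries on $E_0$ diverge, so minimisers satisfy $x_e\to1$ there. Their limit points are therefore feasible for $J_0$, and $J((S_0+th)/(t\gamma))\to J_0(h/\gamma)$. The first claim follows by monotonicity in $\gamma$, which is strict when $J_0(h)>0$. The second follows from Theorem~\ref{thm:main}, since $T_0\le p$.
\end{proof}

\begin{theorem}[pervasive factor]\label{thm:factor}
Let $\dbar\le p/4$ and $|v_i|=p^{-1/2}$ for all $i$. Let $\tau\in[1,\dbar+1]$ solve
\[
\frac1p\sum_{i=1}^p\frac{\tau^2}{c_i^2+\tau}=1 .
\]
Then $\tau/4\le\Gamma_0(vv^\top)^{-2}\le80\tau$. In particular, if $M^{-1}I\prec S_0\prec MI$, then $T^*(S_0+\theta vv^\top)\asymp\tau/\theta^2$ for all sufficiently small $\theta>0$.
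\end{theorem}

\begin{proof}
The left side of the equation is increasing, at most $1$ at $\tau=1$, and at least $1$ at $\tau=\dbar+1$. Put $\mu=\sqrt\tau/p\le1$. By Lemma~\ref{lem:basic} it suffices to show $1/80\le J_0(\sqrt\tau\,vv^\top)\le4$.

The point $x_{ij}=\min\{c_i,c_j\}/p$ is feasible, and $f(\mu,x)\le4\mu^4/(x^2+\mu^2)$. Charging each edge to an endpoint of smaller slack gives the upper bound.

Conversely, at least $p/2$ edges at $i$ lie outside $E_0$. For any feasible $x$, their average value is at most $2c_i/p\le1/2$. By convexity and monotonicity,
\[
J_0(\sqrt\tau\,vv^\top)\ge\frac p4\sum_if(\mu,2c_i/p)\ge\frac1{16p}\sum_i\frac{\tau^2}{(2c_i+\sqrt\tau)^2}\ge\frac1{80}.\qedhere
\]
\end{proof}

For all these backgrounds the squared structural angle lies in $[1/2,1]$, by \citet[Corollary~4.5]{Farne2026a}. The sample size nevertheless varies by a factor of order $\dbar$. If a fraction $\varphi$ of the variables is saturated and the others have no residual edges, then $\tau\asymp\min\{\dbar,1/\varphi\}$. Saturating a fraction $\dbar^{-1/2}$ of the variables thus reduces the sample size by a factor of order $\sqrt{\dbar}$.

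\subsection{Entries of equal magnitude}

\begin{proposition}\label{prop:regular}
Let $|Y_e|=\sigma$ on a support with $N$ edges. Suppose that, apart from isolated vertices, the support is a $D$-regular graph or a star with $D$ leaves, where $D>\dbar$. Then
\[
\Gamma(Y)^{-2}\asymp\frac1{\sigma^2}\bigg\{\frac1N+\log\bigg(1+\frac{\dbar}{(D-\dbar)\sqrt N}\bigg)\bigg\}.
\]
\end{proposition}

\begin{proof}
A feasible point has average at most $x=\dbar/D$ on the support, and the constant $x$ is feasible. By convexity it is optimal. Hence $\mu=\sigma/\Gamma(Y)$ solves $\nu(\ee^{\mu^2}-1)=x+\mu$, where $\nu=(1-x)\sqrt N$. If $x\le1/2$, then $\nu\asymp\sqrt N$ and $\mu\le C$, so $\mu^2\asymp x/\nu+\nu^{-2}$. If $x>1/2$, then $(\ee^{\mu^2}-1)/(1+\mu)\asymp1/\nu$. The left side lies between $\ee^{\mu^2/2}-1$ and $\ee^{\mu^2}-1$, so $\mu^2\asymp\log(1+x/\nu)\ge c/N$.
\end{proof}

\begin{example}[branch counts and statistical cost]\label{ex:branch}
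Let $k\ge4$ be even, and let $\Sigma$ have unit diagonal and small entries $\pm\sigma$ on the support shown. Theorem~\ref{thm:main} and Proposition~\ref{prop:regular} give the last column.
\[
\begin{array}{l|c|c|c|c}
\text{support}&\dbar&\text{nearest points of }\cS_{\dbar}&\Delta_1^2&\text{order of }T^*\Delta_1^2\\\hline
\text{complete graph on }k\text{ vertices}&1&(k-1)!!&k(k-2)\sigma^2&1\\
\text{star with }k\text{ leaves}&k-1&k&2\sigma^2&\log k\\
\text{cycle of length }k&1&2&k\sigma^2&\sqrt k\\
\text{complete graph on }k\text{ vertices}&k-2&(k-1)!!&k\sigma^2&k
\end{array}
\]
The first and last rows have equally many nearest explanations and lie at opposite ends of Corollary~\ref{cor:compare}. The cycle has only two and still pays a polynomial factor. With $\sigma=\theta/k$, the last row agrees, for a fixed alternative, with the order $\theta\asymp k/\sqrt T$ predicted by \citet[Conjecture~6.1]{Farne2026a}.
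\end{example}

\begin{remark}[the term $T_0$ is needed]\label{rem:T0}
Let $\Sigma$ have unit diagonal and entries $1/(2\sqrt N)$ on a star with centre $1$ and $N=p-1\ge256$ leaves. Take $M=2$ and $\dbar=\lfloor N/256\rfloor$. Proposition~\ref{prop:regular} gives $\Gamma^{-2}\asymp\sqrt N\asymp T_0$. However, the statistic $T^{-1}N^{-1/2}\sum_t\sum_{j>1}z_{t1}z_{tj}$ has mean $1/2$ under $\Sigma$, mean at most $4(\dbar/N)^{1/2}\le1/4$ on $\cN$, and variance $O(1/T)$. Hence $T^*=O(1)$, and $T_0$ cannot be replaced by a quantity of smaller order on this family.
\end{remark}

\section{Open problems}\label{sec:open}

The test of Section~\ref{sec:test} uses the alternative. We have not determined how closely a single test can approach the envelope over a family of alternatives. Nor do we know whether $(\dbar\log p)^2$ can be lowered in $T_0$; Remark~\ref{rem:T0} shows that some dependence on $\dbar$ must remain.

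Our results concern the first latent dimension. For testing structural dimension at most $r\ge1$, a natural candidate is the minimum of $\Gamma(\Sigma-L)$ over admissible components $L$ of rank at most $r$. A least favourable mixture could also randomise $L$, and whether this changes the order of the sample size is open.

\end{document}
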